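# The Limit Shape of Symmetric Bohemian Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take all complex symmetric $m\times m$ matrices with entries in a finite population, and plot their eigenvalues divided by $m$. We ask what shape the plot has as $m\to\infty$. For every population, the outermost point of the limit shape on each ray from the origin is an eigenvalue of a weighted $2\times2$ matrix over the convex hull of the population. If that hull contains zero, or if the population has two elements, then these eigenvalues make up the whole shape. For the population $-1\pm i$, where only a bounding box was known, the shape is an explicit hourglass. Some hypothesis is needed, because no fixed matrix size accounts for the whole shape for all populations.

## 1 Introduction

In a *Bohemian* family of matrices, the entries come from a fixed finite set $P\subset\mathbb C$, called the *population*. Corless, Labahn, Piponi and Rafiee Sevyeri [5] considered the complex symmetric matrices ($A^T=A$) with population $-1\pm i$. Using the Bendixson–Bromwich–Hirsch theorem, they confined the eigenvalues in dimension $m$ to the box
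$$-m\le\Re\lambda\le0,\qquad |\Im\lambda|\le m .$$
All four corners are attained when $m$ is even, so no convex region can do better. How much of the box is really used?

We find that, after division by $m$, the eigenvalues fill out an hourglass whose waist is about $70\%$ of the width of the box. This is a case of a general phenomenon. For any two-element population, and for any population whose convex hull contains zero, the limit shape is the set of roots of one explicit family of quadratics.

The classical model for such a question is Karpelevich's region for stochastic matrices [6]. For *real* symmetric matrices with entries in an interval, Zhan [11] determined the extreme eigenvalues. That problem is governed by a Rayleigh quotient, while our matrices are usually not normal and their eigenvalue regions need not be convex.

The closest method is that of Breen, Riasanovsky, Tait and Urschel [2], who maximized the spread of a graph. We borrow from them the use of graph limits, a sign rule for the entries, and a conic on which the eigenvector entries lie. Chebotarev [3] gives a similar sign rule for nonreal eigenvalues of digraph Laplacians. The conic in [2] is an ellipse. Ours is a hyperbola, and that difference is responsible for the reduction to $2\times2$ matrices.

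## 2 Organization of the paper

Section 3 defines the limit shape. Section 4 contains the main results: the outer edge for any population (Theorem 2), the whole shape for two-element populations (Theorem 3), the hourglass (Theorem 4), and populations for which small matrices do not suffice (Theorem 5). Section 5 explains how to draw the hourglass. One calculation is left to the appendix.

## 3 A question of shape

Let $\Lambda_m(P)$ be the set of numbers $\lambda/m$, where $\lambda$ is an eigenvalue of a symmetric $m\times m$ matrix with entries in $P$. Let $K$ be the convex hull of $P$.

A *weighted matrix over $K$ with $n$ blocks* is a symmetric $n\times n$ matrix $W$ with entries in $K$, together with weights $p_1,\dots,p_n\ge0$. Its *mass* is $\sum p_j$. Its eigenvalues are those of $WD$, where $D=\operatorname{diag}(p_1,\dots,p_n)$.

Let $S_n(K)$ be the set of eigenvalues of such matrices of mass one. These sets are compact, increasing and uniformly bounded. Let $S(K)$ be the closure of their union. In particular, $S_2(K)$ consists of the roots of
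$$\mu^2-(pw_{11}+qw_{22})\mu+pq\,(w_{11}w_{22}-w_{12}^2)=0, \tag{1}$$
where $w_{jk}\in K$, $p,q\ge0$ and $p+q=1$.

**Theorem 1.** *We have $\Lambda_m(P)\subseteq S(K)$ for all $m$, and $\Lambda_m(P)\to S(K)$ in the Hausdorff metric.*

*Proof.* Equal weights give $\Lambda_m(P)\subseteq S_m(K)$. By compactness, it remains to approximate a fixed eigenvalue $\mu$ of a weighted matrix $(W,p)$ of mass one.

Split $\{1,\dots,m\}$ into nonempty classes of sizes $p_jm+O(1)$, and let $B$ equal $W_{jk}$ on block $(j,k)$. Then $B/m$ is orthogonally similar to $D_m^{1/2}WD_m^{1/2}\oplus0$, where $D_m\to D$. Fix a small circle about $\mu$. For large $m$ it encloses an eigenvalue of $B/m$, and the resolvent of $B/m$ is uniformly bounded on it.

Choose the entries of a symmetric matrix $A$ from $P$, independently on and above the diagonal, so that $\mathbb EA=B$. Put $Y=A-B$. In $\mathbb E\operatorname{tr}(YY^*)^2$ the terms with four distinct indices vanish, so this expectation is $O(m^3)$. Some choice therefore has $\|Y/m\|=O(m^{-1/4})$. For large $m$, no eigenvalue crosses the circle as we move linearly from $B/m$ to $A/m$. ∎

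We call $S(K)$ the *limit shape*.

**Remark 1.** The Hermitian part of $e^{i\theta}A$ is real symmetric, with entries in $[\alpha,\beta]=\Re(e^{i\theta}K)$. Subtracting the constant matrix with entries $(\alpha+\beta)/2$ shows that its eigenvalues are at most $m\max\{\beta,(\beta-\alpha)/2\}$. On the other hand, $w$ and $(w-w')/2$ lie in $S_2(K)$ whenever $w,w'\in K$. Thus Bendixson bounds, taken in all directions, give exactly the convex hull of $S(K)$. What follows concerns the part of the geometry that they cannot see.

## 4 The Effect of the Population

### 4.1 The outer edge

**Lemma 1.** *Let $z,w\ne0$ satisfy $\Re z^2=\Re w^2=c\ge0$ and $\Re(zw)\le c$. If the nonzero numbers $\Re z$ and $\Re w$ have the same sign, then $w/z>0$.*

*Proof.* Write $z=u+iv$ and $w=u'+iv'$. Since $|u|\ge|v|$ and $|u'|\ge|v'|$, we have $0\le uu'-vv'\le c$. The identity $(uu'-vv')^2=c^2+(uv'-u'v)^2$ then forces $uv'=u'v$. ∎

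We use Fritz John's multiplier rule in the following form [4, Theorem 6.1.1]. Suppose a smooth real function $\phi$ is minimized on a closed convex subset of a Euclidean space, subject to a smooth complex equation $\Delta=0$. Then there are $c\ge0$ and $\zeta\in\mathbb C$, not both zero, such that $c\,d\phi+\Re(\zeta\,d\Delta)\ge0$ in every direction pointing into the convex set.

**Theorem 2.** *For every population, each point of $S(K)$ has the form $r\mu$ with $0\le r\le1$ and $\mu\in S_2(K)$. If $0\in K$, then $S(K)=S_2(K)$.*

*Proof.* It suffices to treat a nonzero point of $S_n(K)$. Dividing $K$ by that point, we may suppose it is $1$. Let $T_n\le1$ be the least mass of an $n$-block weighted matrix with eigenvalue $1$. This minimum is attained and is positive.

We show that $T_{n-1}\le T_n$ when $n\ge3$. By induction $T_2\le1$, and rescaling the weights gives $1/T_2\in S_2(K)$, which is the first claim. The second follows because $rK\subseteq K$ when $0\in K$.

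Take a minimizer, with $WDf=f$ and $f\neq0$. If $p_jf_j=0$ for some eigenvector $f$ and some $j$, delete index $j$ and we are done. Otherwise all weights are positive and the eigenspace is one-dimensional. By symmetry $f^TD$ is a left eigenvector, so the adjugate of $I-WD$ is $\alpha ff^TD$ with $\alpha\ne0$. Hence $\Delta=\det(I-WD)$ satisfies
$$d\Delta=-\alpha\Big(\sum_{j,k}p_jp_kf_jf_k\,dW_{jk}+\sum_jf_j^2\,dp_j\Big). \tag{2}$$
This holds even if the eigenvalue is not simple.

Apply the multiplier rule to the mass. We must have $\zeta\ne0$, since the weights can be decreased. Scale $f$ so that $\zeta\alpha=1$. Varying $p_j$ gives $\Re f_j^2=c\ge0$.

Next replace $W$ by $U^TWU$, where $U=I+\epsilon(e_k-e_j)e_j^T$ and $\epsilon>0$ is small. The new entries are convex combinations of the old ones. The bracket in (2) becomes $2\epsilon p_jf_j(f_k-f_j)$, so $\Re(f_jf_k)\le c$.

Since $n\ge3$, two of the numbers $\Re f_j$ have the same sign. By Lemma 1, $f_k=rf_j$ for some $j\ne k$ and $r>0$. Merge these two indices by averaging their rows, and then their columns, in the proportion $p_j:rp_k$. Give the new index the eigenvector entry and weight
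$$f_*=\frac{p_j+r^2p_k}{p_j+rp_k}\,f_j,\qquad p_*=\frac{(p_j+rp_k)^2}{p_j+r^2p_k}.$$
Then $f_*$ is the same average of $f_j$ and $f_k$, and $p_*f_*=p_jf_j+p_kf_k$. So the eigenvalue equation still holds. By Cauchy–Schwarz, $p_*\le p_j+p_k$. ∎

**Remark 2.** The Hermitian analogue is false. With entries $0,\pm i$, Pick's sharp bound [10] is $\cot(\pi/2m)\sim2m/\pi$, while two blocks reach only $m/2$.

### 4.2 Two-element populations

When $0\notin K$, a ray from the origin may leave the shape and enter it again. The points of re-entry correspond to $c<0$, where Lemma 1 does not apply, and they need a second-order argument.

**Theorem 3.** *If $K$ is a line segment, in particular if $P$ has two elements, then $S(K)=S_2(K)$.*

We deduce this from a statement about graph limits. A *kernel* is a symmetric measurable function $N:[0,1]^2\to[-1,1]$, acting as a self-adjoint operator on $L^2[0,1]$. Weighted matrices over $[-1,1]$ of mass one are the step kernels. For nonreal $\kappa$, put
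$$f=(I-\kappa N)^{-1}1,\qquad G(N)=\int f .$$
Let $V(\kappa)$ be the set of all values of $G$, and let $V_2(\kappa)$ be the compact set of its values on kernels with at most two blocks.

**Proposition 1.** *For every nonreal $\kappa$, we have $V(\kappa)=V_2(\kappa)$.*

We need one published fact. Every sequence of kernels has a subsequence which, after measure-preserving relabellings, converges to a kernel in cut norm [9, Theorem 5.1], and hence in operator norm [8, Chapter 8]. Since $\|(I-\kappa N)^{-1}\|\le|\kappa|/|\Im\kappa|$, the functions $f$ then converge in $L^2$. In particular $V(\kappa)$ is compact.

For the next two lemmas, assume $\Re\kappa\,\Im\kappa\ne0$ and fix $G_0\notin V(\kappa)$. Given $N$, choose $h$ with $h^2=\overline{G_0-G(N)}$. Put $g=hf$, so that $g=h+\kappa Ng$. The values of $g$ lie in the compact convex set
$$C=\Big\{h+\kappa\int rg\;:\; r:[0,1]\to[-1,1]\text{ measurable}\Big\}.$$
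If a variation changes $h^2G$ by $\epsilon^kL+o(\epsilon^k)$ with $\Re L>0$, then it decreases $|G-G_0|$ for small $\epsilon>0$.

A *threshold kernel* is a step kernel with matrix $N_{jk}=\sigma(-1)^{\max(j,k)}$, where $\sigma=\pm1$.

**Lemma 2.** *Suppose $N$ minimizes $|G-G_0|$. Then $\Re g^2$ equals a constant $c$ almost everywhere.*

*(a) If $c\ge0$, then $G(N)\in V_2(\kappa)$.*

*(b) If $c<0$, then $G(N)$ is a limit of values of threshold kernels. For one choice of the sign of $h$, the set $C$ misses the quadrant $\{\zeta:\Im\zeta\le-|\Re\zeta|\}$.*

*Proof.* Replace $N(s,t)$ by its conditional expectation given $(g(s),g(t))$. Since $Ng$ is a function of $g$, this changes none of $g$, $G$ and $C$. In particular, $G(N)\in V_2(\kappa)$ if $g$ takes at most two values.

Reweighting $[0,1]$ by a density $1+\epsilon\psi$, with $\psi$ bounded and $\int\psi=0$, gives another kernel after a change of variable. It changes $h^2G$ by $\epsilon\int\psi g^2+O(\epsilon^2)$. Thus $\Re g^2$ is constant.

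Replacing $N$ by $N+\epsilon B$ changes $h^2G$ by
$$\epsilon\kappa\int g\,Bg+\epsilon^2\kappa^2\int (Bg)\,(I-\kappa N)^{-1}Bg+O(\epsilon^3). \tag{3}$$
Therefore
$$N(s,t)=\operatorname{sign}\Re\big(\kappa g(s)g(t)\big) \tag{4}$$
almost everywhere on the set where the right side is nonzero. So almost every row $r=N(s,\cdot)$ maximizes $\Re(g(s)\zeta)$ over $\zeta\in C$. Writing $R\subseteq C$ for the essential range of $g$, we get
$$\Re z^2=c,\qquad \Re(z\zeta)\le c\qquad(z\in R,\ \zeta\in C). \tag{5}$$

*Case $c>0$.* Lemma 1 shows that $R$ has at most two points.

*Case $c=0$.* Lemma 1 puts $R$ on two half-lines contained in $\{\Re z^2=0\}$. If $R$ lies on a single line, write $g=\omega r$ with $r$ real. The imaginary part of $r=h/\omega+\kappa Nr$ shows that $Nr$ is constant, so $g$ is constant.

Otherwise the half-lines are perpendicular. Let $\Omega_1,\Omega_2$ be the sets where $g$ takes nonzero values on each. Because $\kappa$ is neither real nor imaginary, (4) makes $N$ constant on each $\Omega_j\times\Omega_k$. Thus $g$ is a constant $z_j$ on $\Omega_j$, and $C$ is a rectangle with sides parallel to $\kappa z_1$ and $\kappa z_2$.

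By (5), $C$ lies in a quadrant with apex $0$ and sides parallel to $z_1$ and $z_2$. The rectangle is not aligned with this quadrant, so it cannot contain the apex. Hence $0\notin R$, and $g$ takes two values.

*Case $c<0$.* By (5), $R$ lies on one branch of the hyperbola $\Re z^2=c$. Choose the sign of $h$ so that it is the upper branch. Every $\zeta$ in the closed lower quadrant has $\Re(z\zeta)\ge0$ for $z\in R$, so $C$ misses that quadrant.

The angle $\theta=\arg g\in(\pi/4,3\pi/4)$ determines $g$. By (4), $N$ is a monotone $\pm1$ function of $\theta(s)+\theta(t)$, except possibly at one value of this sum. Up to a null set, the exceptional set is a countable union of products $\Omega\times\Omega'$ of level sets of $g$ of positive measure. On each such product $N$ is a constant $\nu$, and the two values $z,z'$ of $g$ satisfy $\Re(\kappa zz')=0$.

Suppose that $|\nu|<1$. Take a bounded real $\psi\ne0$, supported on $\Omega$, with mean zero. Then $B=\psi\otimes1_{\Omega'}+1_{\Omega'}\otimes\psi$ is an admissible variation. We have $Bg=|\Omega'|z'\psi$ and $N\psi=0$, so (3) equals
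$$\epsilon^2|\Omega'|^2(\kappa z')^2\int\psi^2+O(\epsilon^3).$$
Since $\kappa z'$ is a nonzero real multiple of $i\bar z$, we have $\Re\big((\kappa z')^2\big)>0$. This contradicts minimality.

So $N$ takes only the values $\pm1$, and is monotone in $\theta(s)$ and in $\theta(t)$. Round $\theta$ to finitely many values, keeping more and more of its atoms exactly. This approximates $N$ in $L^2$ by step kernels with monotone $\pm1$ matrices. In such a matrix either the first or the last row is constant. Removing constant rows and their columns one at a time, and merging identical rows, puts the matrix in threshold form. ∎

**Lemma 3.** *Let $N$ be a threshold kernel with at least three blocks, all of positive weight. Suppose that $\Re g_j^2=c<0$ and $\Im g_j>0$ for every $j$. Then some change of $p_1,p_2,p_3$ that preserves their sum decreases $|G-G_0|$.*

The proof is in the appendix.

*Proof of Proposition 1.* By continuity we may assume $\Re\kappa\ne0$. We first claim that
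$$\operatorname{dist}(G_0,V_2(\kappa))=\operatorname{dist}(G_0,V(\kappa))\qquad\text{for all }G_0\notin V(\kappa). \tag{6}$$
Suppose not. Then every minimizer falls under Lemma 2(b).

Let $N_n$ minimize $|G-G_0|$ among threshold kernels with at most $n$ blocks. Write it with positive weights, by deleting empty blocks and merging identical rows. By Lemma 2(b), $|G(N_n)-G_0|$ tends to the overall minimum. After relabelling and passing to a subsequence, $N_n$ converges to a minimizer $N$. Choose $h$ for $N$ as in Lemma 2(b), and choose signs so that $h_n\to h$. Then $g_n\to g$ in $L^2$.

Varying the weights shows that $\Re g_n^2$ is a constant $c_n$, and $c_n\to c<0$. Every value of $g_n$ is within $|h_n-h|+|\kappa|\,\|g_n-g\|_1$ of $C$. For large $n$ these values therefore avoid the lower quadrant, and so lie on the upper branch of their hyperbola. Lemma 3 now says that $N_n$ has at most two blocks. This contradiction proves (6).

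Now let $G_0\in V(\kappa)$. Scaling the kernel shows that $V_2(\tau\kappa)\subseteq V_2(\kappa)$ for $0<\tau\le1$. Also $G$ depends continuously on $\tau\in[0,1]$, uniformly in $N$. Let $\tau_0$ be the infimum of those $\tau\in(0,1]$ for which $G_0\in V(\tau\kappa)$.

If $\tau_0=0$, then $G_0=1$, the value of the zero kernel. Otherwise, as $\tau\uparrow\tau_0$, equation (6) gives
$$\operatorname{dist}(G_0,V_2(\kappa))\le\operatorname{dist}(G_0,V_2(\tau\kappa))=\operatorname{dist}(G_0,V(\tau\kappa))\to0 .$$
In both cases $G_0\in V_2(\kappa)$. ∎

*Proof of Theorem 3.* After scaling, $K=\gamma+[-1,1]$. Then $W=N+\gamma E$, where $E$ is the all-ones matrix and $N$ has entries in $[-1,1]$. We may assume $\Im\gamma\ne0$, because the real case follows by continuity of eigenvalues and compactness. If $WDf=\mu f$, then
$$\Im\mu\sum p_j|f_j|^2=\Im\gamma\,\Big|\sum p_jf_j\Big|^2. \tag{7}$$

A nonzero real eigenvalue $\mu$ therefore has $\sum p_jf_j=0$. It is then an eigenvalue of $ND$, so $|\mu|\le1$. Every $\mu\in[-1,1]$ is obtained from $N=\mu\left[\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right]$ with equal weights.

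For nonreal $\mu$, take $\kappa=1/\mu$. Then
$$\det(\mu I-WD)=\det(\mu I-ND)\,\big(1-\gamma\kappa G(N)\big),$$
and the first factor is nonzero. So whether $\mu$ is an eigenvalue depends only on $G(N)$, and Proposition 1 applies. ∎

**Remark 3.** The function $G=1+\kappa\iint N+\kappa^2\int(N1)^2+\cdots$ generates weighted walk counts. Letting $\kappa\to0$ along the imaginary axis shows that two blocks realize every possible pair of mean degree and mean square degree. This is the two-block phenomenon in the dense form of the Ahlswede–Katona theorem [1]. Proposition 1 extends it to every nonreal $\kappa$.

### 4.3 Boxes and hourglasses

For $0<y<1$, put
$$a=1-y,\qquad b=1-2y,\qquad d=2y(1-y).$$
Let $y_0=(3-\sqrt3)/6$. Define $X(y)=1-y$ for $0\le y\le y_0$, and $X(1)=1$. For $y_0<y<1$, define
$$X(y)=a+(v-b)\,\frac{d-v^2}{d+v^2},$$
where $v$ is the least number greater than $\max(b,0)$ that satisfies both
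$$d^2-v^4\le4dv(v-b), \tag{8}$$
$$(d-v^2)(d+2bv-v^2)\le2vy\big((v-a)^2+a^2\big). \tag{9}$$

**Theorem 4.** *The limit shape for the population $-1\pm i$ is*
$$\{-y+ix\;:\;0\le y\le1,\ |x|\le X(y)\}.$$
*In particular, in every dimension $m$, every eigenvalue satisfies $|\Im\lambda|\le m\,X(-\Re\lambda/m)$.*

Divide the matrices by $i$. By Theorem 3, we must find the eigenvalues $\mu=x+iy$ of $(N+iE)\operatorname{diag}(p,q)$, where $N$ is a symmetric $2\times2$ matrix with entries in $[-1,1]$ and $p+q=1$.

If $0<y<1$, both weights are positive. Moreover, no eigenvector is a multiple of a real vector. Indeed, for a real eigenvector the imaginary part of the eigenvalue equation would make $f$ constant and $y=1$.

**Lemma 4.** *Fix $0<y<1$ and $\eta=\pm1$, and let $N=\left[\begin{smallmatrix}1&\eta\\ \eta&\nu\end{smallmatrix}\right]$. The real triples $(x,q,\nu)$ with $0<q<1$ for which $x+iy$ is an eigenvalue are given, for real $v\ne0$, by*
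$$q=y\,\frac{(v+\eta a)^2+a^2}{v^2+d},\qquad x=(1-\eta)p+\eta y-v,\qquad q(1-\nu)=v+\frac dv-(1-\eta)(p-q).$$

*Proof.* By (7) we may normalize $pf_1+qf_2=1$. Define $v$ by the second formula. The first row gives
$$f_1=\frac{\eta+i}{y(\eta+i)-v}.$$
This is nonreal, so $v\ne0$. Equation (7) becomes $yp|f_1-1|^2=aq$, which is the first formula.

Put $\delta=f_1-f_2=(f_1-1)/q$. Subtracting the rows shows that $\mu-\big(p(1-\eta)+q(\eta-\nu)\big)/\delta$ is real. Since $\Im(1/\delta)=yv/(v^2+d)$, the third formula follows.

Conversely, given $v\ne0$, the first formula gives $q>0$ and $p=a\big((v-\eta y)^2+y^2\big)/(v^2+d)>0$. Define $x$ and $f$ as above, and solve the second row for a complex number $\nu$. This is possible because $f_2$ is nonreal. Since (7) holds by construction, $q^2|f_2|^2\,\Im\nu=0$, so $\nu$ is real. ∎

*Proof of Theorem 4.* The set is symmetric under $x\mapsto-x$, and the Bendixson box gives $0\le y\le1$ and $|x|\le1$. The edge $y=1$ is filled by constant matrices, and the edge $y=0$ was filled in the proof of Theorem 3. So fix $0<y<1$.

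*Step 1: every $|x|\le\max(y,a)$ occurs.* In Lemma 4 take $\eta=1$ and $v=ky$, with $1\le k\le2$. Then $x=(1-k)y$ covers $[-y,0]$, and
$$0<1-\nu=\frac{(k^2y+2a)^2}{k\big((ky+a)^2+a^2\big)}\le2 .$$
The last inequality is equivalent to $k^3(2-k)y^2+4(k-1)a^2\ge0$.

For $x$ between $y$ and $a$, use $N=\tau\left[\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right]$. Its characteristic equation $\mu^2-(\tau+i)\mu+4i\tau pq=0$ holds with
$$\tau=x+\frac{ya}{x}\in(0,1],\qquad 4pq=y+\frac{bx^2}{x^2+ya}\in(0,1).$$

*Step 2: the form of an extremal matrix.* Suppose that the largest possible $x$ exceeds $\max(y,a)$. Adding $\epsilon D^{-1}$ to $N$ adds $\epsilon$ to $x$, so some diagonal entry is $1$. Thus we may take $N=\left[\begin{smallmatrix}1&\eta\\ \eta&\nu\end{smallmatrix}\right]$. We show that $\eta=-1$.

If $\eta=1$, then Lemma 4 and $\nu\le1$ give $v>0$, so $x<y$, which is impossible.

Suppose $|\eta|<1$. Apply the multiplier rule to $\phi=-x$ and the characteristic equation. Since $x$ is a free variable, $\zeta\ne0$. Formula (2), applied to $W/\mu$, shows that after scaling $f$ we have $N_{jk}=\operatorname{sign}\Re(f_jf_k)$ whenever the right side is nonzero.

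Hence $\Re(f_1f_2)=0$, so $f_2^2$ is a negative multiple of $\bar f_1^{\,2}$. Since $f_2/f_1$ is nonreal, $\Re f_1^2\ne0$. It follows that $\nu=-1$. With $s=p-q$, the characteristic equation is
$$\mu^2-(s+i)\mu-\tfrac14(1-s^2)(1+\eta^2+2i\eta)=0. \tag{10}$$
Both $s$ and $\eta$ are interior variables, so the partial derivatives of (10) with respect to them are proportional over $\mathbb R$. This says that
$$x=\eta y+\tfrac s2(1-\eta^2).$$
If $\eta\le0$, then $x\le\frac12$. If $\eta>0$, the imaginary part of (10) gives $sy<x(2y-1)<xy$. Then $s<x$, and so $x<2\eta y/(1+\eta^2)\le y$. Both conclusions contradict $x>\max(y,a)$.

*Step 3: the family $\eta=-1$.* Here Lemma 4 gives
$$x-a=\frac{(v-b)(d-v^2)}{d+v^2},\qquad x-y=\frac{v(d+2bv-v^2)}{d+v^2},$$
$$1-\nu=\frac{(d-v^2)(d+2bv-v^2)}{vy\big((v-a)^2+a^2\big)}.$$
Comparing signs, the conditions $x>\max(y,a)$ and $\nu\le1$ hold together exactly on the interval
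$$J=\{v>\max(b,0)\;:\;v^2<d,\ v^2<d+2bv\}.$$
This interval is empty exactly when $b\ge\sqrt d$, that is, when $y\le y_0$. That settles those $y$.

Otherwise, $x=\max(y,a)$ at both ends of $J$. The derivative of $x$ with respect to $v$ has the sign of $d^2-v^4-4dv(v-b)$, which is strictly decreasing on $J$. So $x$ rises and then falls, and (8) describes the falling part.

In the formula for $1-\nu$, both factors of the numerator are positive and decreasing on $J$. The denominator is increasing, because $3v^2-4av+2a^2>0$. So $1-\nu$ decreases to $0$ along $J$. Thus the constraint $\nu\ge-1$, which is (9), holds on a terminal subinterval of $J$.

The largest admissible $x$ is therefore $X(y)$. Increasing $v$ to the end of $J$ produces every value between $X(y)$ and $\max(y,a)$. ∎

### 4.4 Populations that need many blocks

**Theorem 5.** *For every $k\ge2$ there is a finite population of Gaussian integers for which $S(K)\ne S_k(K)$.*

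*Proof.* Put $n=k+1$ and $d_j=(3n)^j$ for $1\le j\le n$. Let $\Sigma$ be the set of sums $d_j+d_l$. Define $\chi(d_j+d_l)$ to be $1$ if $j\ne l$ and $0$ if $j=l$. Consider the population
$$P_\epsilon=\{1+i\epsilon\sigma+\tfrac12\epsilon^2\sigma^2-\epsilon^{5/2}\chi(\sigma)\;:\;\sigma\in\Sigma\}.$$
When $1/\epsilon$ is a perfect square, an integer multiple of $P_\epsilon$ consists of Gaussian integers.

Given a weighted matrix of mass one over its convex hull, represent the entries, symmetrically, by probability distributions on $\Sigma$. Choose indices $j,l$ independently according to the weights, and then choose $\sigma$ from the distribution for entry $(j,l)$. Put
$$s=\mathbb E\sigma,\qquad \xi_j=\mathbb E(\sigma\mid j)-s/2,\qquad r=\sigma-\xi_j-\xi_l .$$
Then $\mathbb E\sigma^2=s^2+2\operatorname{Var}\xi_j+\mathbb Er^2$.

The matrix $D^{1/2}WD^{1/2}$ is an $O(\epsilon)$ perturbation of a rank-one orthogonal projection, so it has just one eigenvalue near $1$. The first-order correction is the weighted mean of $W-E$, and the second-order correction is $-\epsilon^2\operatorname{Var}\xi_j+O(\epsilon^3)$. Hence, uniformly over weighted matrices,
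$$\mu=1+i\epsilon s+\tfrac12\epsilon^2(s^2+\mathbb Er^2)-\epsilon^{5/2}\,\mathbb E\chi+O(\epsilon^3). \tag{11}$$

Take $n$ equal blocks, with $\sigma=d_j+d_l$ in position $(j,l)$. Then $s=s_0:=\frac2n\sum d_j$, $r=0$ and $\mathbb E\chi=1-1/n$. Suppose that a $k$-block matrix has the same eigenvalue along a sequence $\epsilon\to0$. By (11) it satisfies
$$s=s_0+O(\epsilon^2),\qquad \tfrac12\mathbb Er^2=\epsilon^{1/2}\big(\mathbb E\chi-1+1/n\big)+O(\epsilon).$$
Pass to a limit of its weights and distributions, and discard zero weights. The limit has $s=s_0$, $r=0$ and $\mathbb E\chi\ge1-1/n$. In particular $\xi_j+\xi_l\in\Sigma$ for all $j,l$.

Now compare digits in base $3n$. The digits of $2\xi_j+2\xi_l$ are all even. So if some $2\xi_j$ is a sum of two different $d$'s, then all the $\xi_l$ are equal. This gives $2n\xi_j=2\sum d_l$, which the digits rule out because $n\ge3$.

Otherwise every $\xi_j$ is one of the $d$'s. Then $\chi=0$ whenever $j=l$, so $\mathbb E\chi\le1-\sum p_j^2\le1-1/k$. This is again a contradiction. ∎

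**Remark 4.** The second-order problem behind (11) balances degree variance against a convex cost on the entries. It resembles the star models of Kenyon, Radin, Ren and Sadun [7], with the curvature of $K$ in the place of entropy.

## 5 On Drawing the Shape

The proof of Theorem 4 shows that the sides of the hourglass consist of three kinds of arc. Write $A=-E+iM$. On each arc $M$ has two diagonal blocks, and equals $1$ on the first block and $-1$ between the blocks.

- On the straight part $y\le y_0$, the second block is also $1$, so $M$ has rank one.
- Where (8) is an equality and (9) is strict, the second block has a mean $\nu\in(-1,1)$. Random signs realize this in the limit.
- Where (9) is an equality, the second block is $-1$.

Some rounded values follow.

| $y$ | 0 | 0.2 | 0.3 | 0.4 | 0.5 | 0.6 | 0.8 | 1 |
|---|---|---|---|---|---|---|---|---|
| $X(y)$ | 1 | 0.8 | 0.726 | 0.702 | 0.702 | 0.720 | 0.825 | 1 |

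Numerically, the second kind of arc gives way to the third near $y=0.398$, and the waist is $X\approx0.7005$ near $y=0.455$. No proof uses these numerical values.

A density plot will hide this shape when $m$ is large. Since $\sum|\lambda|^2=O(m^2)$, each matrix has only a bounded number of eigenvalues outside the disk of radius $\epsilon m$.

## 6 Concluding remarks

For populations that are collinear, or whose convex hull contains zero, the quadratics (1) give the best possible closed inclusion region for $\lambda/m$ that is valid in all dimensions. For all other populations they still give the outermost point on every ray.

Two questions remain open here. The populations in Theorem 5 grow with $k$, so is the number of blocks needed bounded in terms of $|P|$? And how quickly does $\Lambda_m(P)$ approach those parts of the boundary where an extremal block has to be simulated by a mixture of entries?

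## Appendix A. Proof of Lemma 3

**A continued fraction.** Suppose there are $n$ blocks. Put $u_j=N_{jj}$ and
$$F_j=\sum_{k\le j}p_kf_k,\qquad H_j=1+\kappa\sum_{k>j}u_kp_kf_k .$$
Then $f_j=H_j+\kappa u_jF_j$ and $f_{j+1}=H_j-\kappa u_jF_j$, where the second equation defines $f_{n+1}$. With $\beta=-2\kappa u_1$ and $f_0=f_1$, we obtain
$$f_{j+1}=f_{j-1}+(-1)^{j-1}\beta p_jf_j,\qquad G=\frac{f_n-f_{n+1}}{\kappa u_n(f_n+f_{n+1})}.$$
So, with the other weights fixed, $G$ is a Möbius function of
$$Z=\frac{f_4}{f_3}=\beta p_3+\Big(\frac1{1+\beta p_1}-\beta p_2\Big)^{-1}.$$
The identity $G=\mathbf 1^T(D^{-1}-\kappa N)^{-1}\mathbf 1$ gives $\partial G/\partial p_3=f_3^2$. Hence $dG/dZ=f_3^2/\beta$.

**The variation.** Put
$$\rho=\frac{p_2}{p_1},\qquad z=\frac{g_2}{g_1}=1+\beta p_1,\qquad w=\frac{g_3}{g_1}=1-\rho z(z-1).$$
The number $z$ is nonreal. Also $x:=\Re z>0$, because $g_1$ and $g_2$ lie in the same open quadrant.

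Since the $g_j^2$ have equal real parts, there are real numbers $\tau\ne0$ and $e$ with
$$g_1^2(z^2-1)=i\tau,\qquad w^2-1=-\rho e\,(z^2-1). \tag{12}$$
Then $c=\Re g_1^2=2\tau x\,\Im z/|z^2-1|^2$. As $c<0$, we get $\tau\,\Im z<0$.

Put $k=1+\rho e$, and move $(p_1,p_2,p_3)$ by $\epsilon(-k,\rho e,1)$. This preserves the mass. By (12), $-k+\rho ez^2+w^2=0$, so the first-order change in $Z$ vanishes. Expanding the continued fraction, the change in $Z$ is
$$\epsilon^2\beta^2\,\frac{w^3-k^2}{zw^2}+O(\epsilon^3).$$
Multiplying by $g_3^2/\beta$, the change in $h^2G$ is
$$\epsilon^2\,\frac{i\tau}{p_1}\,\Phi+O(\epsilon^3),\qquad \Phi=\frac{w^3-k^2}{z(z+1)}.$$
It therefore suffices to prove that $Q:=\Im\Phi/\Im z$ is positive.

**The sign.** Put $r=|z|^2$ and $M=|z+1|^2=r+2x+1$. Substituting the formula for $w$ into (12) gives
$$\rho z^3-\rho z^2+(e-2)z+e=0 .$$
This real cubic has roots $z$, $\bar z$ and $1-2x$. Evaluating it at $0$ and at $-1$ gives
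$$e=\rho r(2x-1),\qquad 1-\rho=\rho M(x-1). \tag{13}$$
The second equation says that $1/\rho=r(x-1)+x(2x-1)$. The right side is negative for $0<x\le\frac12$, so $x>\frac12$.

Using $w^3=w-\rho e(z^2-1)w$, we have
$$\Phi=(1-k^2)\Big(\frac1z-\frac1{z+1}\Big)-\rho\,\frac{z-1}{z+1}-\rho e\,\frac{z-1}{z}+\rho^2e\,(z-1)^2 .$$
Taking imaginary parts,
$$Q=(k^2-1)\Big(\frac1r-\frac1M\Big)-\frac{2\rho}M-\frac{\rho e}r+2\rho^2e\,(x-1).$$
By (13), this simplifies to
$$\frac{MQ}{\rho^2}=\frac{(2x+1)e^2}{r}-2e+M-2=\frac{(e-r)^2+2xe^2}{r}+(2x-1).$$
The right side is positive because $x>\frac12$. ∎
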